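# A Covering-Space Characterization of Weisfeiler–Leman Diagnostics for Mixed-Integer Linear Program Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Jahin, Knoblock and Pujara (2026) propose a diagnostic that declares an encoder of mixed-integer linear programs (MILPs) "1-WL bounded" when it gives equal embeddings to certain test pairs. Each pair compares a cyclic lift of a small instance with disjoint copies of that instance. We determine how far tests of this kind can be taken. Without global attention, an explicit finite set of tests certifies the 1-WL bound. With one global-attention layer and a random-walk encoding of length four, no algorithm can certify it, even when the encoder is promised either to vanish identically or to separate two 7-regular instances by at least 1. The infinite suite of all cyclic lifts remains sound. For encoders of radius $r$ on instances of degree at most $d$, and lifts with at most $k$ sheets, it amplifies the test tolerance by $\Theta(\log r+r\log d/\log k)$ in the worst case. With continuous readouts of pooled spectral features, cyclic lifts are sound exactly when every prime divides one of their orders. For arbitrary encoders they are unsound, and a family of lifting groups is sound exactly when every finite group is a section of one of its members.

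## 1. Introduction

A learned MILP encoder reads the constraint–variable graph of an instance and returns a vector (Gasse et al., 2019). If the encoder is bounded by the one-dimensional Weisfeiler–Leman (1-WL) test, it confuses some feasible instances with infeasible ones (Chen et al., 2023). Jahin et al. (2026) prove that global attention does not remove this bound, and they show that a random-walk positional encoding (RWPE) can. Whether a given model is bounded therefore depends on its inputs and on what its weights do with them.

To check a given model, they offer an encoder-agnostic diagnostic. It evaluates the model on fifteen 1-WL-equivalent pairs and reports "1-WL bounded" if the embeddings agree to within $10^{-5}$. A mismatch shows that the encoder exceeds 1-WL. What a pass shows has not been analyzed, and this matters for precisely the encoders that their theorem does not cover.

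The fifteen pairs share one form. In the first instance, constraint $i$ meets variables $i,\dots,i+d-1$ modulo $kd$. The shift by $d$ acts freely on this graph with quotient $K_{d,d}$, so the instance is a cyclic $k$-sheeted lift of $K_{d,d}$. The second instance is $k$ copies of $K_{d,d}$. The diagnostic can thus be strengthened by allowing more bases, more sheets, or other groups. This leads to our question: *When does agreement between lifts and disjoint copies certify that an encoder is 1-WL bounded?*

We make four contributions. **(1)** We prove that cyclic lifts over all bases certify every encoder with a finite receptive field, including those with global attention, and we find the optimal loss in tolerance (Section 4). **(2)** We give a finite sound suite for encoders without global attention, and show that one attention layer rules out every computable diagnostic (Section 5). **(3)** We determine which cyclic lifts certify encoders that pool spectral features of unbounded range (Section 6). **(4)** We characterize the groups needed for arbitrary encoders. In particular, one encoder passes every cyclic test on every base and still separates two equivalent $15\times15$ instances (Section 6).

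## 2. Related Work

**Coverings and expressiveness benchmarks.** The link between color refinement and coverings is classical (Angluin, 1980; Krebs and Verbitsky, 2015), and equivalent graphs have a common finite cover (Leighton, 1982). The closest earlier work is that of Bamberger (2022), who builds datasets of equivalent graphs as covers of a fixed base. His datasets, like those of Abboud et al. (2021) and Wang and Zhang (2024), are designed to show that a model exceeds 1-WL. We know of no earlier analysis of the converse inference.

**Positional encodings.** Recent work constructs graphs that random-walk and spectral encodings fail to separate (Bechler-Speicher et al., 2026; Flora et al., 2026; Hordan et al., 2026). Those results limit what an architecture can distinguish. Ours limit what testing can reveal about a model with fixed weights.

**Undecidability.** Several verification problems for graph networks are undecidable on graphs of unbounded degree (Sälzer and Lange, 2023; Benedikt et al., 2024). So are exact questions about neighborhood statistics in bounded degree (Csóka, 2012). A diagnostic with a tolerance calls for a lower bound with a fixed margin. We obtain one by reduction from the theorem that refuted the Aldous–Lyons conjecture (Bowen et al., 2024, 2025).

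**Group-theoretic tools.** We adapt the congruence argument for girth due to Margulis (1982). Our $\log r$ lower bound reflects the known exponential growth of shortest words in the derived series of a free group (Elkasapy and Thom, 2015). Section 6 uses the identity behind Artin's induction theorem, whose application to covers is established in other settings (Kani and Rosen, 1989; Stark and Terras, 2000). Its counterexample uses perfect groups in the manner of Dress (1969).

## 3. Background and Setup

This section defines the instances, the tests, and the encoders.

**Instances.** An instance $M$ is a finite simple bipartite graph with $|M|$ nodes. Nodes are labeled by their side and features, and edges by their coefficients. We fix $d\ge3$ and work in the class $\mathcal M_d$ of instances of maximum degree at most $d$. An instance is *plain* if all edge labels are 1 and the features are constant on each side. We write $kM$ for $k$ disjoint copies of $M$.

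**Color refinement.** The color $\chi^{(0)}(v)$ is the label of $v$. The color $\chi^{(t+1)}(v)$ consists of $\chi^{(t)}(v)$ and the multiset of pairs (neighbor's color, edge label). We write $M\equiv M'$ if the color histograms agree for every $t$.

**Definition 1 (Lift).** Let a finite group $Q$ act on the right on a set $X$ of $k$ *sheets*. Assign a *voltage* $g_e\in Q$ to each edge $e=uv$ of a *base* $M$, where $u$ is the constraint node. The resulting *$Q$-lift* has nodes $V(M)\times X$ and edges $(u,x)(v,xg_e)$, with labels inherited from $M$. It is *regular* if $X=Q$ under right multiplication, and *cyclic of order $k$* if moreover $Q=\mathbb Z_k$. Bases and lifts may be disconnected.

**Encoders.** An encoder is an isomorphism-invariant map $\Phi$ from $\mathcal M_d$ to a finite-dimensional normed space such that $\Phi(kM)=\Phi(M)$. Softmax attention, mean pooling and max pooling respect this condition. Some such condition is necessary, since lift tests would miss a model that misbehaves only when $|M|$ is prime. Put
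$$\operatorname{gap}(\Phi)=\sup_{M\equiv M'}\|\Phi(M)-\Phi(M')\|.$$
The encoder is *1-WL bounded* if its gap is zero.

**Definition 2 (Test and soundness).** A $k$-sheeted lift $\tilde M$ of $M$ defines a *test* with *discrepancy* $\|\Phi(\tilde M)-\Phi(kM)\|$. The test is *passed* if the discrepancy is zero. A suite of tests is *sound* for a class of encoders if every member of the class that passes them all is 1-WL bounded. We write $\delta_k(\Phi)$ for the supremum of the discrepancies over all cyclic lifts of order at most $k$.

**Definition 3 (Local encoder).** The rooted ball $\mathrm{Ball}_r(v)$ is the union of all walks of length at most $r$ from $v$. Let $s_r(M)$ be the distribution of its isomorphism type at a uniformly random node. An encoder is *$r$-local* if it is a function of $s_r(M)$. It is also *attention-free* if, for some function $f$,
$$\Phi(M)=\frac1{|M|}\sum_v f(\mathrm{Ball}_r(v)).$$

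The RWPE of length $\ell$ is the return probability $P^\ell(v,v)$ of the simple random walk (Dwivedi et al., 2022), taken to be 1 at isolated nodes. Consider a network with RWPE of lengths at most $\ell$, $t$ message-passing rounds, any number of global softmax-attention layers, and mean or max pooling. It is $(\ell+t)$-local, because after $j$ rounds each node state depends only on $s_{\ell+t}(M)$ and the node's $(\ell+j)$-ball. With mean pooling and no global layer, it is attention-free.

## 4. Cyclic Lifts Certify Local Encoders

This section shows that the diagnostic becomes sound once all bases are allowed, and it quantifies the effect of a nonzero tolerance.

**Theorem 1 (Optimal amplification of the tolerance).** There are absolute constants $c,C>0$ such that the following holds. Let $d\ge3$, $r\ge22$ and $2\le k\le\infty$, and put
$$T=\log r+\frac{r\log d}{\log k}.$$

(a) Every $r$-local encoder satisfies $\operatorname{gap}(\Phi)\le C\,T\,\delta_k(\Phi)$.

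(b) Some attention-free $r$-local encoder, computed from degrees and RWPE, satisfies $\operatorname{gap}(\Phi)\ge c\,T\,\delta_k(\Phi)>0$.

**Proof strategy.** Full proofs of all theorems are in Appendix A. This one uses four lemmas. **(L1)** Equivalent instances of girth greater than $2r$ have the same ball statistics. **(L2)** Any instance reaches that girth after $O(T)$ cyclic lifts, whatever its size. **(L3)** One lift changes a return probability of even length by a factor of at most $k$. **(L4)** One cyclic lift of any order changes by a factor of at most 20 the first length at which a node has three non-backtracking closed walks.

In particular, two-sheeted lifts are sound for all local encoders. The bases $K_{d,d}$ alone are not enough, even with every $k$ (see the remark after Lemma 4).

## 5. Localizing the Obstruction to a Finite Diagnostic

The suite of Theorem 1 is infinite. This section shows that global attention determines whether it can be truncated effectively. Let $D=d\sum_{i<r}(d-1)^i$, the largest number of edges in an $r$-ball.

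**Theorem 2 (A finite suite without attention).** Let $\Phi$ be attention-free and $r$-local. If every two-sheeted lift of every connected base with at most $D$ edges has discrepancy at most $\tau$, then
$$\operatorname{gap}(\Phi)\le 8D^2\,4^D\,\tau .$$
For $r\ge2$, the tests on bases with fewer than $D/2$ edges are not sound.

Over a finite set of labels this suite is finite, and it does not depend on the weights.

Now add one global layer. A *one-attention encoder* has the form
$$\Phi(M)=\mathrm{ReLU}\Big(\frac1{|M|}\sum_v g(v)\Big),\tag{1}$$
where $g$ is a ReLU message-passing network with rational weights whose only inputs are the side of each node and $P^4(v,v)$. It is computed by applying one layer of uniform attention to $g$, followed by a ReLU and mean pooling.

**Theorem 3 (No computable diagnostic with attention).** No algorithm, given the weights of a one-attention encoder, distinguishes the following two cases under the promise that one holds.

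(i) $\Phi$ vanishes on all of $\mathcal M_7$.

(ii) Some cyclic lift of a plain 7-regular instance has discrepancy at least 1.

Consequently, for every computable function $N$, there is an encoder satisfying (ii) that vanishes on all instances with at most $N(m)$ nodes, where $m$ is the length of its description.

**Proof strategy.** Theorem 2 follows from Möbius inversion applied to the expected discrepancy of a random lift. For Theorem 3, **(L5)** turns a finite set of words in a free group into a 7-regular instance. In suitable lifts of it, a word fixes a sheet exactly when a designated 4-cycle closes there. **(L6)** shows that $P^4(v,v)$ lets a network read these events, and that no other instance can score higher than a genuine group action.

Both ingredients are minimal. Theorem 2 covers zero attention layers. RWPE of length at most three is determined by 1-WL colors on bipartite graphs, so with it the encoder is always bounded.

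## 6. Spectral Encodings and the Limit of Cyclic Lifts

This section turns to encodings of unbounded range.

A *color operator* assigns to each instance a real symmetric matrix $L_M$ with $h\times h$ blocks indexed by pairs of nodes. A diagonal block depends only on the colors of its node. The block of an edge depends only on its label and the colors of its ends. All other blocks vanish. Examples are adjacency matrices, normalized Laplacians, and connection Laplacians (Singer and Wu, 2012) whose connection is determined by the coefficients.

A *spectral feature* is $e(v)=\operatorname{tr}f(L_M)_{vv}$, where $f:\mathbb R\to\mathbb R$ is arbitrary. A *spectral encoder* has the form
$$\Phi(M)=F\big(s_r(M),\bar e(M)\big),$$
where $\bar e(M)$ lists the node averages of finitely many spectral features and $F$ is continuous in its second argument. These averages include heat traces, the number of components, and the rank of the constraint matrix, each divided by $|M|$.

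**Theorem 4 (Every prime is needed, and suffices).** Let $\mathcal K$ be a set of positive integers. The cyclic lifts with orders in $\mathcal K$ are sound for spectral encoders if and only if every prime divides a member of $\mathcal K$.

A single discontinuity in $F$ destroys this conclusion. Recall that a *section* of a group is a quotient of a subgroup.

**Theorem 5 (Arbitrary encoders need every finite group).** Let $\mathcal C$ be a family of finite groups. The $Q$-lifts with $Q\in\mathcal C$ are sound for all encoders if and only if every finite group is a section of a member of $\mathcal C$. When the condition fails, there is a counterexample that only reports whether one connection Laplacian is singular. If all members of $\mathcal C$ are solvable, it can be chosen to separate two equivalent 3-regular instances with 15 constraints and 15 variables.

**Proof strategy.** **(L7)** expresses the pooled spectral features of a base as an affine combination of those of the quotients of a regular lift by cyclic subgroups. A cancellation argument on disjoint unions then removes the negative coefficients. For Theorem 5, the encoder checks whether closed walks generate a fixed simple group. A lift can change the answer only if its own group has that simple group as a section.

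## 7. Discussion

The table summarizes what a diagnostic must contain.

| Encoder class | Sound suite | Lower bound |
|---|---|---|
| Attention-free, local | Two-sheeted lifts of bases with at most $D$ edges | Bases with $D/2$ edges are needed |
| Local, with attention | Two-sheeted lifts of all bases | No computable truncation |
| Spectral | Cyclic lifts of all prime orders | Every prime is needed |
| Arbitrary | All lifts | Every finite group is needed as a section |

Jahin et al. show that global attention adds no distinguishing power. Theorems 2 and 3 show that it nevertheless changes whether that power can be audited. This is not caused by instability. The encoders (1) are Lipschitz in the ball statistics, with a constant computable from the weights. For a fixed radius, finite label set and Lipschitz constant, a finite net of the pairs $(s_r(M),s_r(M'))$ with $M\equiv M'$ detects every gap of at least 1. So a finite suite that separates the two cases of Theorem 3 exists, but no algorithm can bound the size of its instances.

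## 8. Conclusion

Comparing a cyclic lift with disjoint copies is a sound principle for local and spectral encoders, and an unsound one in general. For mean-pooled message passing it yields a finite certificate. Once global attention is combined with the shortest RWPE that exceeds 1-WL, no terminating diagnostic is correct on all models.

## Appendix A. Lemmas and Detailed Proofs

### A.1 Coverings

**Lemma 1 (Standard covering facts).**

(a) A node of a lift has the same colors as its image. Hence a $k$-sheeted lift of $M$ is equivalent to $kM$. If $\mathrm{Ball}_r(v)$ is a tree, it is determined by $\chi^{(r)}(v)$. This holds at every node when the girth exceeds $2r$.

(b) Let $\hat M$ be a regular $Q$-lift of $M$, with $Q$ acting on the left. For $H\le Q$, the quotient $\hat M/H$ is a lift of $M$. If $H'$ is normal in $H$, then $\hat M/H'$ is a regular $H/H'$-lift of $\hat M/H$. Every lift of $M$ has the form $\hat M/H$ for some $Q$ and $H$.

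(c) If $M\equiv M'$, there is a chain $M\leftarrow\hat M\to M''\leftarrow\hat M'\to M'$ of regular lifts in which $M''$ is a lift of both $M$ and $M'$.

*Proof.* For (a) and (b), see Krebs and Verbitsky (2015) and Gross and Tucker (1977). For (c) we recall Leighton's construction, to confirm that it needs no connectivity.

Let stable color $i$ have $n_i$ nodes in each instance. Classify edges by their label and end colors, and let class $\kappa$ have $m_\kappa$ edges in each instance. If $i$ is an end color of $\kappa$, then a node $v$ of color $i$ meets $d_{i\kappa}=m_\kappa/n_i$ edges of class $\kappa$. Number them by $\nu_v(e)\in\mathbb Z_{d_{i\kappa}}$. Take a common multiple $N$ of all $n_i$ and $m_\kappa$, and fix bijections $\pi_{i\kappa}:\mathbb Z_{d_{i\kappa}}\times[N/m_\kappa]\to[N/n_i]$.

The nodes of $M''$ are the triples $(v,v',\alpha)$, with $v\in M$ and $v'\in M'$ of the same color $i$ and $\alpha\in[N/n_i]$. Its edges are the triples $(e,e',\beta)$, with $e,e'$ of the same class $\kappa$ and $\beta\in[N/m_\kappa]$. If $v,v'$ are the ends of $e,e'$ of color $i$, this edge has the end
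$$\big(v,\ v',\ \pi_{i\kappa}(\nu_v(e)-\nu_{v'}(e'),\beta)\big).$$
At a given node, either of $e,e'$ determines the other and $\beta$. So $M''$ is an $N$-sheeted lift of both instances. Now apply (b). ∎

### A.2 Proof of Theorem 1

**Lemma 2 (Short towers reach large girth).** For $r\ge2$, every $M\in\mathcal M_d$ has a lift of girth greater than $2r$ obtained by $O(T)$ successive cyclic lifts of order at most $k$. Its number of sheets depends only on $d$ and $r$.

*Proof.* Let $\Gamma(n)$ be the kernel of $\mathrm{SL}_2(\mathbb Z)\to\mathrm{SL}_2(\mathbb Z_n)$. Let $q=2^{a_0}\ge4$ be the least power of two with $q\ge d$. For $0\le i<d$ put
$$g_i=\begin{pmatrix}1&2\\0&1\end{pmatrix}^{i}\begin{pmatrix}1&0\\q&1\end{pmatrix}\begin{pmatrix}1&2\\0&1\end{pmatrix}^{-i}=\begin{pmatrix}1+2iq&-4i^2q\\q&1-2iq\end{pmatrix}\in\Gamma(q).$$
The two elementary matrices with off-diagonal entry 2 generate a free group of rank two (Sanov, 1947), so the $g_i$ are free generators. The absolute row sums of $g_i^{\pm1}$ are at most $q^4$. A nonempty reduced word of length at most $2r$ is therefore a nonidentity matrix with entries at most $q^{8r}$ in absolute value. It remains nontrivial in $Q=\Gamma(q)/\Gamma(q^{9r})$.

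By Kőnig's theorem, $M$ has a proper edge coloring with colors $0,\dots,d-1$. Give the edges of color $i$ the voltage $g_i$, and form the regular $Q$-lift. A cycle in the lift projects to a non-backtracking walk, whose voltage is a reduced word because consecutive edge colors differ. So the girth exceeds $2r$.

For $a<b\le2a$, the map $I+2^aX\mapsto X \bmod 2^{b-a}$ embeds $\Gamma(2^a)/\Gamma(2^b)$ in $(\mathbb Z_{2^{b-a}})^4$. This quotient thus has a series of four cyclic factors, each of order at most $2^{b-a}$. Set
$$a_{j+1}=\min\{2a_j,\ a_j+\lfloor\log_2k\rfloor,\ 9ra_0\}.$$
The sequence reaches $9ra_0$ within $\log_2(9r)+9ra_0/\lfloor\log_2k\rfloor+1=O(T)$ steps. Hence $Q$ has a subnormal series with $O(T)$ cyclic factors of order at most $k$. Lemma 1(b) turns it into the required tower. ∎

**Lemma 3 (Return probabilities change slowly).** If $\tilde v$ lies over $v$ in a lift with at most $k$ sheets, then
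$$P^{2s}(v,v)/k\le\tilde P^{2s}(\tilde v,\tilde v)\le P^{2s}(v,v).$$

*Proof.* We may assume that $v$ is not isolated. Reversibility gives
$$P^{2s}(v,v)=\deg(v)\sum_u\frac{P^s(v,u)^2}{\deg(u)},$$
where $u$ ranges over the component of $v$, and the same holds in the lift. Moreover, $P^s(v,u)$ is the sum of $\tilde P^s(\tilde v,\tilde u)$ over the at most $k$ nodes $\tilde u$ above $u$. Nonnegativity gives the upper bound, and Cauchy–Schwarz gives the lower bound. ∎

Let $n_\ell(v)$ count the non-backtracking walks of length $\ell$ from $v$ to $v$. These are the elements of length $\ell$ in the fundamental group $\pi_1(M,v)$, viewed inside the free group on the edges. Let $\sigma(v)$ be the least $\ell$ with $n_\ell(v)\ge3$, or $\infty$ if there is none.

**Lemma 4 (Cyclic lifts keep commutators closed).** In a cyclic lift of any order, $\sigma(v)\le\sigma(\tilde v)\le20\,\sigma(v)$.

*Proof.* Projection identifies $\pi_1(\tilde M,\tilde v)$, preserving lengths, with the kernel of a homomorphism from $\pi_1(M,v)$ to a cyclic group. This gives the first inequality.

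Suppose $\sigma(v)=\ell<\infty$. An abelian subgroup of a free group is cyclic and has at most two elements of each length. So two elements of length $\ell$ generate a free subgroup of rank two. Nielsen reduction (Lyndon and Schupp, 1977, §I.2) gives a basis $x,y$ of this subgroup with $|x|+|y|\le2\ell$ and with the following property: in a reduced product of $x^{\pm1},y^{\pm1}$, no factor cancels completely. The length of such a product therefore depends only on its multiset of factors and its multiset of adjacent ordered pairs of factors.

Put $\alpha=xyx^{-1}y^{-1}$ and $\beta=x^2yx^{-2}y^{-1}$. The products $\alpha\beta$ and $\beta\alpha$ are reduced and agree in both multisets. Together with their inverses, they are four distinct elements of one length, which is at most $20\ell$. All four are products of commutators, so they lie in the kernel. ∎

*Proof of Theorem 1.* For (a), let $M\equiv M'$ and apply Lemma 2 to both. The tops of the two towers have the same $s_r$ by Lemma 1(a). Each of the $O(T)$ steps changes $\Phi$ by at most $\delta_k(\Phi)$.

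For (b), we give two encoders. We bound each gap from below by comparing a lift of $K_{d,d}$ of girth greater than $2r$ with the corresponding number of copies of $K_{d,d}$.

Let $\Phi_1$ be the node average of $-\log P^{2r-2}(v,v)$. It is $r$-local, and $\delta_k(\Phi_1)\le\log k$ by Lemma 3. The return probability is $1/d$ on $K_{d,d}$. On the lift it equals its value on the $d$-regular tree, which by Kesten (1959) is at most
$$\big(4(d-1)/d^2\big)^{r-1}\le d^{-(r-1)/10}.$$
Since $r\ge22$, we get $\operatorname{gap}(\Phi_1)\ge(r\log d)/20$.

Call $v$ *saturated* if every node within distance $r-1$ of it has degree $d$. A node of a lift is saturated exactly when its image is. Let $\Phi_2$ be the node average of the quantity that equals $\log\min\{\sigma(v),r\}$ at saturated nodes and 0 elsewhere. At a saturated node and for $\ell<r$,
$$d^\ell P^\ell(v,v)=\sum_{j\le\ell}t_{\ell j}\,n_j(v),$$
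where $t_{\ell j}$ counts the walks of length $\ell$ between two fixed nodes at distance $j$ in the $d$-regular tree. Since $t_{\ell\ell}=1$, RWPE determines $\min\{\sigma(v),r\}$. Lemma 4 gives $\delta_\infty(\Phi_2)\le\log20$. We have $\sigma=4$ on $K_{d,d}$ and $\sigma>r$ on the lift, so $\operatorname{gap}(\Phi_2)\ge\log(r/4)$.

Both gaps are positive, so both values of $\delta_k$ are positive by (a). One of the two ratios $\operatorname{gap}/\delta_k$ is $\Omega(T)$. ∎

*Remark.* Take $r=81$ and consider the fraction of nodes that are saturated and have $\sigma>80$. By Lemma 4, this encoder vanishes on every cyclic lift of every $K_{d',d'}$ with $d'\le d$. It equals 1 on $d$-regular instances of large girth, so it is not 1-WL bounded.

### A.3 Proof of Theorem 2

Let $\tilde M$ be a two-sheeted lift with independent uniform voltages, and put
$$\psi(M)=|M|\big(\Phi(M)-\mathbb E\,\Phi(\tilde M)\big).$$
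The ball at a node over $v$ depends only on $\mathrm{Ball}_r(v)$ and its voltages. Hence $\psi(M)=\sum_vh(\mathrm{Ball}_r(v))$ for a function $h$ that vanishes on trees. In particular, $\psi$ is additive over components and ignores isolated nodes, so we may regard it as a function of edge sets. By hypothesis, $\|\psi(J)\|\le2D\tau$ for every edge set $J$ with $|J|\le D$.

Möbius inversion gives
$$\psi(M)=\sum_{J\subseteq E(M)}c(J),\qquad c(J)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\psi(J').$$
Suppose some edge of $J$ lies outside the $r$-ball of $v$ in $M$. Toggling that edge never changes the ball of $v$ in $J'$, so the contribution of $v$ to $c(J)$ cancels. Also $c(J)=0$ when $J$ is a forest. Thus $c(J)\ne0$ forces $J$ to lie in an $r$-ball that is not a tree. Each ball contains at most $2^D$ sets $J$, and each of them has $\|c(J)\|\le2^D\cdot2D\tau$. Therefore
$$\|\Phi(M)-\mathbb E\,\Phi(\tilde M)\|\le2D\,4^D\,\tau\cdot\Pr_v[\mathrm{Ball}_r(v)\text{ is not a tree}].\tag{2}$$

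Iterate the random lift to obtain $M=M_0,M_1,\dots$, and follow a uniformly random node up the tower. Its ball never loses nodes and has at most $D+1$ of them. Once the ball is a tree, it stays the same tree. Until then, bipartiteness gives two distinct shortest paths from the root to some node of the ball. Their lifts have different endpoints with probability $1/2$, and in that case the ball gains a node. So the expected number of steps before it becomes a tree is at most $2D$.

Summing (2) along the tower shows that $\Phi(M)$ is within $4D^24^D\tau$ of $\lim_t\mathbb E\,\Phi(M_t)$. By Lemma 1(a), this limit depends only on the color histogram of $M$. The bound on the gap follows.

For the last claim, take the depth-$r$ ball of the $d$-regular tree and identify two leaves with different parents. The result has $D$ edges and a cycle. The fraction of nodes having this ball vanishes on all instances with fewer than $D$ edges. It is positive on the ball itself and zero on its lifts of large girth. ∎

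### A.4 Proof of Theorem 3

Let $W$ be a finite set of nontrivial elements of the free group $F(S)$ on a finite set $S$, and let $\Delta:2^W\to[0,1]\cap\mathbb Q$. Define
$$\operatorname{val}(W,\Delta)=\sup_X\frac1{|X|}\sum_{x\in X}\Delta\big(W\cap\operatorname{Stab}(x)\big),$$
where the supremum is over actions of $F(S)$ on finite nonempty sets. We use the following result.

**Theorem (Bowen et al., 2024, 2025).** No algorithm, given $S$, $W$, $\Delta$ and a rational $\theta>0$, approximates $\operatorname{val}(W,\Delta)$ to within $\theta$.

They state this for the *sofic value of a subgroup test*. Averaging the challenges of such a test into one payoff $\Delta$ gives the form above.

We call a 4-cycle a *square* and write $\mathrm{sq}(v)$ for the number of squares through $v$. If all nodes within distance two of $v$ have degree 7, then
$$P^4(v,v)=\big(91+2\,\mathrm{sq}(v)\big)/7^4.\tag{3}$$
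Call $v$ *marked* if $P^4(v,v)\ge241/7^4$, which under (3) means $\mathrm{sq}(v)\ge75$. In this subsection, $\chi$ denotes color refinement started from the side and the mark, with features and coefficients ignored.

**Lemma 5 (Encoding words by squares).** From $S$ and $W$ one can compute a plain 7-regular instance $B$ with the following properties. Its *core*, the subgraph induced by the unmarked nodes, contains a node $o$ and pairwise disjoint *query squares* $q_w$ for $w\in W$.

(a) Every square through a core node lies in the core. Every core square other than a query square has a node that lies on no query square.

(b) Fill in the non-query squares of the core component of $o$. The resulting complex has fundamental group $F(S)$ at $o$. Each $w\in W$ is represented by a loop that follows a path $p_w$ to $q_w$, goes once around $q_w$, and returns along $p_w$.

(c) Every core node, and every neighbor of one, is alone in its stable color class.

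*Proof.* Take a path with an end $o$. For each $s\in S$, attach a hexagon by a bridge to its own node of the path, other than $o$. This bipartite graph $B_0$ has maximum degree at most 3, girth 6, and fundamental group $F(S)$. Each $w\in W$ is a non-backtracking closed walk that visits the leaf $o$ only at its two ends.

Form the Cartesian product $\Pi$ of $B_0$ with a long path, whose nodes we call levels, and place $o$ on the lowest level. The squares of $\Pi$ are exactly the products of two edges. Trace each $w$ in $\Pi$, moving up one level between consecutive steps, and then descend to the starting point through the copies of $o$. This gives a simple cycle $C_w$ of even length at least 6. Use disjoint ranges of levels for different words.

Add two copies $C'_w,C''_w$ of $C_w$. Join corresponding nodes of $C_w$ and $C'_w$, and of $C'_w$ and $C''_w$. Add parallel chords that turn $C''_w$ into a ladder, and let $q_w$ be an end square of the ladder.

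A square that crosses one of the two matchings uses two opposite matching edges. These are consecutive because $C'_w$ has no chords. So the only new squares are the faces of a disc with boundary $C_w$. Omitting the face $q_w$ leaves an annulus between $C_w$ and $q_w$. The annuli deformation retract into the filled product, which deformation retracts to $B_0$. This gives (b) and the second part of (a). The graph built so far is bipartite, has maximum degree at most 6, and has at most 8 squares through each node.

Add isolated nodes to make the two sides equally large. The result will be the core. Every node lacks at least one edge to reach degree 7, and the total deficit is the same on both sides. Pair up the missing half-edges across the sides. Join the $j$-th pair by a chain of $j$ *blocks*. Each block is $K_{7,7}$ minus an edge, and the chain enters and leaves it by single edges at its two deficient nodes.

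The resulting graph $B$ is simple, bipartite and 7-regular. No connecting edge lies on a square, which completes (a). Each block node lies in a $K_{6,6}$ and hence on at least 75 squares. So the marked nodes are exactly the block nodes.

Finally, the stable color of a marked node determines its distances, through marked nodes, to the nearest unmarked constraint node and the nearest unmarked variable node. The two ends of chain $j$ are the only nodes with the distance pairs $(1,4j)$ and $(4j,1)$. Every core node is the unique unmarked neighbor of some chain end. This proves (c). ∎

**Lemma 6 (Reading an action from RWPE).** Given also $\Delta$ and a rational $a\in[0,1]$, one can compute a network $g$ as in (1) with the following properties.

(a) If $\operatorname{val}(W,\Delta)\le a$, then $\sum_vg(v)\le0$ on every $M\in\mathcal M_7$.

(b) If $\operatorname{val}(W,\Delta)>b$, then the average of $g$ exceeds $(b-a)/|B|$ on some lift of $B$.

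(c) The function $g$ vanishes on 7-regular instances without squares.

*Proof.* Choose $t\ge1$ such that $\chi^{(t)}$ is stable on $B$. A node $v$ of an arbitrary instance has *type* $u$, for a core node $u$, if $\chi^{(t+2)}(v)=\chi^{(t+2)}(u)$. A *copy* of a core walk is a walk with the same sequence of types. By Lemma 5(c), the neighbors of a typed node have distinct colors $\chi^{(t)}$. So a copy is determined by either of its endpoints. A core square *closes at* $v$ if it has a closed copy starting at $v$.

*Counting squares.* Let $v$ have type $u$, and let $vyzy'$ be a square. Then $y$ and $y'$ have the colors $\chi^{(t+1)}$ of two distinct neighbors $u_1,u_2$ of $u$. Both of these are alone in their stable classes. Hence every node $u_3$ of $B$ with color $\chi^{(t)}(z)$ is adjacent to both, and at least one such node exists. We have $u_3\ne u$, because $v$ is the only neighbor of $y$ with the color of $u$. So $uu_1u_3u_2$ is a core square, and it determines $y$, $z$ and $y'$.

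It follows that $\mathrm{sq}(v)\le\mathrm{sq}(u)$. Call $v$ *full* if equality holds; by (3), this can be read from $P^4(v,v)$. Provided that all core walks of length four from $u$ have copies from $v$, the node $v$ is full exactly when all squares through $u$ close at $v$.

*Good nodes.* For each $s\in S$, fix a core loop $\gamma_s$ at $o$ representing $s$. Let $\gamma_w$ be the concatenation of these loops and their reverses that spells $w$. By Lemma 5(b), $\gamma_w$ can be turned into $p_wq_wp_w^{-1}$ by inserting and deleting backtracks and non-query squares. Find such a sequence of moves for every $w$ by search. Let $R$ bound the lengths of all walks that occur.

Let $X$ be the set of nodes of type $o$. Call $x\in X$ *good* if both of the following hold.

1. $\chi^{(t+R+8)}(x)=\chi^{(t+R+8)}(o)$. This ensures that every core walk from $o$ of length at most $R+6$ has a copy from $x$.
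2. Whenever such a walk has length at most $R+2$ and ends outside the query squares, its copy ends at a full node.

Let $x$ be good, and let $v$ be the end of a copy of length at most $R$ from $x$. Then every non-query square through the type of $v$ closes at $v$. Indeed, by Lemma 5(a), at most two steps along the square lead to a full node. The square closes there, and by uniqueness of copies the closed copy passes through $v$.

The moves therefore preserve the endpoint of the copy from $x$. Let $x_w$ be the end of the copy of $p_w$. By uniqueness of copies, and since all other squares close at $x_w$,
$$\text{the copy of }\gamma_w\text{ from }x\text{ is closed}\iff q_w\text{ closes at }x_w\iff x_w\text{ is full}.\tag{4}$$

*The network.* Define
$$g(x)=\begin{cases}\Delta(\{w:x_w\text{ is full}\})-a&\text{if }x\text{ is good},\\-a&\text{if }x\in X\text{ is not good},\\0&\text{if }x\notin X.\end{cases}$$
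This is a function of the color obtained after $t+R+8$ rounds of refinement started from the side and $P^4(v,v)$. On $\mathcal M_7$ these inputs range over a computable finite set of rationals, so each round has finitely many colors. Summing one-hot color vectors over neighbors and applying a rational ReLU lookup table implements each round, and then $g$.

*Part (a).* For $s\in S$, send $x\in X$ to the end of the copy of $\gamma_s$ from $x$, whenever that copy exists. This is a partial injection of $X$, and we extend it to a permutation. We obtain an action of $F(S)$ on $X$. By (4), every good $x$ has $W\cap\operatorname{Stab}(x)=\{w:x_w\text{ is full}\}$. Since $\Delta\ge0$,
$$\sum_vg(v)\le\sum_{x\in X}\big(\Delta(W\cap\operatorname{Stab}(x))-a\big)\le|X|\big(\operatorname{val}(W,\Delta)-a\big)\le0 .$$

*Part (b).* Take an action with average payoff greater than $b$. It defines a covering of the complex in Lemma 5(b), and hence voltages on its edges for which all non-query squares close. Give all other edges of $B$ the identity voltage. In the resulting lift, blocks lift to disjoint blocks and no core node gains a square. So marks, and therefore colors, are preserved. The nodes of type $o$ are the nodes over $o$, and all of them are good. They form a fraction $1/|B|$ of the lift, and (4) gives the claim.

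*Part (c).* Such an instance has no marked node. Since $o$ has a marked neighbor, $X$ is empty. ∎

*Proof of Theorem 3.* For rationals $0\le a<b\le1$, let $\Phi_{a,b}$ be the encoder (1) with $g$ scaled by $|B|/(b-a)$. If $\operatorname{val}\le a$, then case (i) holds.

If $\operatorname{val}>b$, then $\Phi_{a,b}(M)\ge1$ for some plain 7-regular $M$. Give the $i$-th edge of $M$ the voltage $2^i$ in $\mathbb Z_k$, where $k>2^{|E(M)|+1}$. No square has voltage zero, so this cyclic lift has no squares and $\Phi_{a,b}$ vanishes on it. Thus case (ii) holds.

Suppose an algorithm distinguished the two cases. Run it in parallel on $\Phi_{i/n,(i+1)/n}$ for $0\le i<n$. At most one of these encoders violates the promise, so we may wait for $n-1$ answers. At index $i$, the answer (i) implies $\operatorname{val}\le(i+1)/n$, and the answer (ii) implies $\operatorname{val}>i/n$. The answers confine $\operatorname{val}$ to an interval of length $3/n$, contradicting the theorem of Bowen et al.

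Finally, suppose that for some computable $N$, every encoder in case (ii) were nonzero on an instance with at most $N(m)$ nodes. The encoders ignore features and coefficients, so a finite search would distinguish the cases. ∎

### A.5 Proof of Theorem 4

**Lemma 7 (Cyclic subgroups determine spectral averages).** Let $\hat M$ be a regular $Q$-lift of $M$. There are cyclic subgroups $C_1,\dots,C_m$ and $C'_0,\dots,C'_m$ of $Q$ such that
$$\bar e(M)+\sum_{j=1}^m\bar e(\hat M/C_j)=\sum_{j=0}^m\bar e(\hat M/C'_j).$$

*Proof.* Let $H\le Q$. Lifts preserve colors, so pulling back functions from $\hat M/H$ to $\hat M$ intertwines the two color operators. It also intertwines $f$ of these operators, because $f$ agrees with a polynomial on their spectra. If $\bar v$ is the image of $v$, this gives
$$f(L_{\hat M/H})_{\bar v\bar v}=\sum_{g\in H}f(L_{\hat M})_{v,gv}.$$
Taking traces and averaging, we get for each feature
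$$\bar e(\hat M/H)=\sum_{g\in H}\theta(g),\qquad\theta(g)=\frac1{|\hat M|}\sum_v\operatorname{tr}f(L_{\hat M})_{v,gv}.$$

The group $Q$ is the union of its cyclic subgroups, and their intersections are cyclic. Inclusion–exclusion writes the indicator function of $Q$ as a signed sum of indicators of cyclic subgroups. Evaluating at the identity shows that there is one more positive term than negative terms. Multiplying by $\theta$ and summing over $Q$ proves the lemma. ∎

*Sufficiency.* Suppose every prime divides a member of $\mathcal K$, and let $\Phi$ pass the tests. If $p$ divides $k$, then $k/p$ copies of a cyclic lift of order $p$ form a cyclic lift of order $k$. So $\Phi$ is invariant under cyclic lifts of every prime order.

By Lemma 2 with $k=2$, it suffices to compare equivalent instances of girth greater than $2r$. By Lemma 1(c), it then suffices to prove $\Phi(\hat M)=\Phi(M)$ for a regular $Q$-lift $\hat M$ of such an instance $M$. All lifts of $M$ have the same $s_r$, so on them $\Phi$ is a continuous function of $\bar e$.

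For $H\le Q$, let $[H]$ consist of $|H|$ copies of $\hat M/H$. Every $[H]$ has $|\hat M|$ nodes. Write $+$ for disjoint union, and let $Z$ be any union, possibly empty, of instances of this form. If $C$ is cyclic and $C'\le C$ has prime index $p$, then $p([C']+Z)$ is a cyclic lift of $[C]+Z$ of order $p$. Descending to the trivial subgroup gives
$$\Phi([C]+Z)=\Phi([1]+Z).$$
Using this, then Lemma 7, and then this again, we obtain
$$\Phi\big([Q]+m[1]+Z\big)=\Phi\Big([Q]+\sum_{j=1}^m[C_j]+Z\Big)=\Phi\Big(\sum_{j=0}^m[C'_j]+Z\Big)=\Phi\big((m+1)[1]+Z\big).$$
Applying this identity $n$ times yields $\Phi(n[Q]+m[1])=\Phi(\hat M)$. As $n\to\infty$, the vector $\bar e(n[Q]+m[1])$ tends to $\bar e(M)$. Continuity gives $\Phi(M)=\Phi(\hat M)$.

*Necessity.* Suppose the prime $p$ divides no member of $\mathcal K$. Let $L_M$ be the unweighted adjacency matrix of the edges whose two ends have degree at most two. This is a color operator, and its graph is a union of paths and cycles. Let $f(\lambda)=1$ if $\lambda=\zeta+\zeta^{-1}$ for a root of unity $\zeta$ of order divisible by $p$, and let $f(\lambda)=0$ otherwise. Put $\Phi=\bar e$.

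On a cycle of length $n$, the average of the feature is $1-p^{-\nu}$, where $p^\nu$ is the largest power of $p$ dividing $n$. In a cyclic lift of order $k\in\mathcal K$, paths lift to copies of themselves and cycle lengths are multiplied by divisors of $k$. So $\Phi$ passes every test. It nevertheless separates the cycle of length $4p$ from $p$ cycles of length 4. ∎

### A.6 Proof of Theorem 5

*Sufficiency.* Let $\Phi$ pass the tests, and let $U\le Q\in\mathcal C$. The regular $Q$-lift with voltages in $U$ consists of copies of the regular $U$-lift. So $\Phi$ is invariant under regular $U$-lifts.

Now let $\hat M$ be a regular lift of $M$ with an arbitrary finite group, and write that group as $U/N$ with $U\le Q\in\mathcal C$. Choose preimages in $U$ of the voltages. The resulting regular $U$-lift of $M$ is a regular $N$-lift of $\hat M$. Hence $\Phi(\hat M)=\Phi(M)$, and Lemma 1(c) shows that $\Phi$ is 1-WL bounded.

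*Necessity.* Every finite group embeds in an alternating group. So if the condition fails, some $G=\mathrm{Alt}(m)$ with $m\ge5$ is a section of no member of $\mathcal C$. If all members are solvable, we may take $m=5$.

Choose generators $g_2,g_3$ of $G$, and put $g_c=1$ for every other coefficient $c$. Let $\varrho$ be the orthogonal representation of $G$ by translation on the real functions on $G$ with sum zero. A subgroup fixes a nonzero vector of $\varrho$ exactly when it is proper. Let $L_M$ be the connection Laplacian with quadratic form
$$\sum_{uv\in E(M)}\|x_u-\varrho(g_{A_{uv}})\,x_v\|^2,$$
where $u$ is the constraint node and $A_{uv}$ is the coefficient. Set $\Phi(M)=1$ if $L_M$ is singular, and $\Phi(M)=0$ otherwise.

Multiplying the elements $g_{A_{uv}}^{\pm1}$ along closed walks defines a homomorphism from the fundamental group of each component to $G$. Its image is the *holonomy* of the component. On that component, the kernel of $L_M$ is isomorphic to the space of vectors fixed by the holonomy. So $\Phi(M)=0$ exactly when every component has holonomy $G$.

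Consider a $Q$-lift with $Q\in\mathcal C$, and a component of it over a base component with fundamental group $\pi$. The holonomy upstairs is a subgroup of the holonomy downstairs, so a proper holonomy stays proper. Suppose instead that the base component has holonomy $G$. The fundamental group upstairs contains the kernel $N$ of the voltage map $\pi\to Q$. The image of $N$ is normal in the simple group $G$. If that image were trivial, $G$ would be a quotient of $\pi/N$ and hence a section of $Q$. So the image is $G$, and the holonomy upstairs is $G$. Thus $\Phi$ passes every test.

Finally, let $M_0$ have uniform features and constraint matrix
$$\begin{pmatrix}1&1&1\\1&2&1\\1&1&3\end{pmatrix}.$$
The first row and column form a spanning tree, so the holonomy is $\langle g_2,g_3\rangle=G$ and $\Phi(mM_0)=0$. Lift $M_0$ with the voltages $g_{A_{uv}}$ acting on $m$ sheets. The holonomy of the lift is a point stabilizer, so $\Phi$ equals 1 there. This lift and $mM_0$ are equivalent 3-regular instances with $3m$ constraints and $3m$ variables. ∎

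## Appendix B. Extended Discussion of Scope and Validity

**Relation to the original bound.** Nothing here contradicts the theorem of Jahin et al., which concerns encoders without structural inputs. Our lower bounds use constructed encoders and make no claim about how often training produces them.

**Size-dependent attention.** Their Frobenius-normalized linear attention depends explicitly on the number of nodes. It need not satisfy $\Phi(kM)=\Phi(M)$, so our soundness results do not cover it. Theorem 3 does carry over, with sum pooling. With constant queries and keys on a side of $n$ nodes, that operator returns $(nV_i+\bar V)/(n+1)$, where $\bar V$ is the mean value. Apply it to $V=g$ on the side of $o$, take the ReLU at the nodes outside $X$, scale by $4|B|/(b-a)$, and sum. The result is zero in cases (a) and (c) of Lemma 6, and at least 1 on the lift in case (b).

**Open cases.** The counterexample of Theorem 5 reads the coefficients. We do not know whether cyclic lifts are sound for arbitrary encoders restricted to plain regular instances. We also leave open the case in which ordinary Laplacian features of unbounded range pass through nonlinear node updates before pooling.
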